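# Lyapunov convexity without decomposability: how far duality extends for nonconvex variational problems on closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider integral minimization problems with finitely many integral constraints on a closed subset of $L^1$. We construct an infinite, closed, affinely independent set on which every such problem has a convex image, so that strong duality holds under the generalized Slater condition. We also show that a closed set has these properties as soon as any two of its elements admit a single proper exchange. Finally, for each $m\ge1$, we exhibit a closed convex set on which all feasible problems with $m$ constraints have zero duality gap, while a feasible problem with $m+1$ constraints does not.

**Key words.** Strong duality, Lyapunov convexity theorem, decomposable sets, nonconvex variational problems.

## 1 Introduction

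Our aim is to find out how much structure the set of admissible functions must have for Lagrangian duality to hold in nonconvex variational problems. The question is suggested by Section 5 of the paper of Flores-Bazán and Mastroeni [8].

Let $T=[0,1]$, let $C\subseteq L^1(T,\mathbb R^n)$ be nonempty, and let $P\subseteq\mathbb R^m$ be a closed convex cone. As in [8], the *data* of a problem with $m$ constraints are:

- a Borel function $f_0:T\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$, lower semicontinuous in its second variable, such that $f_0(t,\xi)\ge\langle\alpha,\xi\rangle+\beta(t)$ for some $\alpha\in\mathbb R^n$ and $\beta\in L^1$;
- a Carathéodory function $g_0:T\times\mathbb R^n\to\mathbb R^m$ such that $g_0(\cdot,z(\cdot))$ is integrable for all $z\in L^1$.

Put
$$F_0\doteq(f_0,g_0),\qquad F(z)=(f(z),g(z))\doteq\int_TF_0(t,z(t))\,dt,\qquad C_0\doteq\{z\in C:f(z)<+\infty\}.$$
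The primal and dual values are
$$\mu\doteq\inf\{f(z):z\in C,\ g(z)\in-P\},\qquad \nu\doteq\sup_{\lambda\in P^*}\inf_{z\in C}\,[f(z)+\langle\lambda,g(z)\rangle],\tag{1.1}$$
where $P^*$ is the positive polar cone. The problem is *feasible* if $\mu<+\infty$. It has *zero duality gap* if $\mu=\nu$, and *strong duality* if moreover the supremum is attained. The generalized Slater condition is
$$0\in\operatorname{ri}(\operatorname{co}g(C_0)+P).\tag{1.2}$$

For $C=L^1$, the set $F(C_0)+(\mathbb R_+\times P)$ is convex and (1.2) yields strong duality [8, Proposition 5.2 and Corollary 5.5]; see also [4, 7]. The proof rests on Olech's form [14] of the Lyapunov theorem for *decomposable* sets. These are the sets that contain $u\chi_A+v\chi_{T\setminus A}$ whenever they contain $u,v$ and $A$ is measurable. It is remarked in [8] that the analysis can be adapted to closed subsets $C$. Some hypothesis on $C$ is needed (Example 4.3), and we ask how weak it can be.

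Halkin [9] obtained Lyapunov-type theorems on certain algebras of sets. Kalogerias and Pougkakiotis [10] proved, for continuous integrands, that the closure of the image is convex on what they call densely decomposable sets. Other extensions exclude low-dimensional faces of a convex set [2, 18], following Lindenstrauss's proof [13]. In the concrete versions known to us, one can cut two admissible functions along suitable sets and interchange the pieces, exactly or approximately. An exact interchange gives a parallelogram $w+w'=u+v$ in $C$. We prove the following.

1. **No interchange is necessary.** There is an infinite, closed, affinely independent set $C$ of characteristic functions such that $F(C_0)$ is convex for all data and all $m$. Even two distinct probability measures on $C$ never have the same barycenter (Theorem 3.1).
2. **One interchange for each pair is sufficient.** If $C$ is closed and any two distinct elements admit one proper exchange, then $F(C_0)$ is always convex (Theorem 3.3(a)).
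3. **No fixed number of constraints tests convexity or zero duality gap.** For each $m\ge1$ there is a closed convex $C$ on which all images are convex and all feasible problems have zero duality gap with $m$ constraints, while both assertions fail with $m+1$ (Theorem 5.2). On a closed set, such a gap can only occur where (1.2) fails (Corollary 4.1).

Section 2 fixes the notation and proves two lemmas. Section 3 contains the first two results. Their consequences and their relation to earlier work are discussed in Section 4. The third result is proved in Section 5.

## 2 Basic notation and preliminaries

We write $|A|$ for Lebesgue measure, and $\operatorname{co}$, $\operatorname{aff}$, $\operatorname{ri}$ for convex hull, affine hull and relative interior. Functions equal a.e. are identified. Given $u\ne v$ in $C$, set
$$E\doteq\{t:u(t)\neq v(t)\},\qquad w_A\doteq u+(v-u)\chi_A\quad(A\subseteq E\text{ measurable}).$$

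**Definition 2.1.** The set $C$ has *property* $(L_m)$ if $F(C_0)$ is convex for all data with $m$ constraints. It is a *Lyapunov set* if it has $(L_m)$ for every $m$. It has the *exchange property* if for all $u\neq v$ in $C$ there is at least one $A\subseteq E$ with $0<|A|<|E|$ and $w_A,\ w_{E\setminus A}\in C$.

Clearly $(L_{m+1})$ implies $(L_m)$. Compactness of the image is not part of the definition.

The following data with one constraint will be useful. Given $u\neq v$ in $C$ and $\varphi\in L^1(T)$, take Borel representatives. Let
$$g_0(t,\xi)=\min\{1,|\xi-u(t)|/|v(t)-u(t)|\}\quad(t\in E),$$
and $g_0=0$ for $t\notin E$. Let $f_0=\varphi(t)g_0(t,\xi)$ if $\xi\in\{u(t),v(t)\}$, and $f_0=+\infty$ otherwise. Then
$$C_0=C\cap\{w_A:A\subseteq E\},\qquad F(w_A)=\Big(\int_A\varphi,\ |A|\Big).\tag{2.1}$$

Let $D$ be a nonempty closed bounded convex subset of a separable Hilbert space. Its weak topology is compact and metrizable. A point $x\in D$ is a *point of continuity* of $D$ if every sequence in $D$ that converges weakly to $x$ converges in norm. We use two classical facts.

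- $D$ has a strongly exposed point [12]. Such a point is extreme and is a point of continuity.
- If $D=\overline{\operatorname{co}}\,S$, every extreme point of $D$ is in the weak closure of $S$ (Milman's theorem).

We also recall that integration against an $L^1$ function is weakly continuous on uniformly bounded subsets of $L^2$.

The passage from convexity to duality is standard.

**Lemma 2.2.** *If $\operatorname{ri}\operatorname{co}F(C_0)\subseteq F(C_0)$ and (1.2) holds, then the problem is feasible and has strong duality.*

*Proof.* Let $M=\operatorname{co}F(C_0)$ and
$$\psi(a)=\inf\{r:(r,y)\in M,\ y\in a-P\}.$$
The function $\psi$ is convex, and $0\in\operatorname{ri}\operatorname{dom}\psi$.

By (1.2) and [16, Theorem 6.6 and Corollary 6.6.2], there is $(r_0,y_0)\in\operatorname{ri}M$ with $y_0\in-P$. Let $(r,y)\in M$ with $y\in-P$. All strict convex combinations of these two points lie in $\operatorname{ri}M\subseteq F(C_0)$ and satisfy the constraint. Hence $\mu=\psi(0)<+\infty$.

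If $\mu=-\infty$, weak duality gives the result. Otherwise $\psi$ has a subgradient $-\lambda$ at $0$, so
$$r+\langle\lambda,y+p\rangle\ge\mu\qquad\forall\,(r,y)\in M,\ p\in P.$$
Thus $\lambda\in P^*$, and $\lambda$ attains the dual value $\mu$. □

Let $r_k(t)=\operatorname{sign}\sin(2^k\pi t)$, $k\ge1$, be the Rademacher functions. The next lemma lets us adjust almost all Rademacher coefficients of a function by changing it on a given set. Its starting point is a classical local estimate, cf. [19, Chapter V].

**Lemma 2.3.** *Let $|B|>0$, $\phi\in L^1(T,\mathbb R^q)$ and $Jh\doteq\int_T\phi h$. There exist an integer $k_1$, a constant $M_0$, and bounded functions $h_k$ $(k>k_1)$ and $\zeta_j$ $(j\ge1)$, all vanishing outside $B$ and lying in $\ker J$, such that:*

(a) *$\|h_k\|_\infty\le M_0$ and $\langle r_i,h_k\rangle=\delta_{ik}$ for $i,k>k_1$;*

(b) *$\langle r_i,\zeta_j\rangle=0$ for $i>k_1$, $\ \zeta_j\to0$ weakly in $L^2$, and $|\zeta_j|\to\chi_B$ in $L^\infty$.*

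*Proof.* Choose a dyadic interval $\Delta$, of length $2^{-l}$, with $|\Delta\setminus B|\le|\Delta|/16$. For $s=\sum_{k>l}a_kr_k$, the Khintchine and Cauchy–Schwarz inequalities give
$$\int_B|s|\ge\int_\Delta|s|-\int_{\Delta\setminus B}|s|\ge\Big(\frac12-\frac14\Big)|\Delta|\,\|a\|_{\ell^2}.$$
For $i\ge l$, consider the bounded operator
$$U_i:\mathbb R^q\times\ell^2(\{k>i\})\to L^1(B),\qquad U_i(c,a)=c\cdot\phi+\sum_{k>i}a_kr_k .$$
It is bounded below on a closed subspace of finite codimension. Hence it has closed range and finite-dimensional kernel. The kernels decrease with $i$, so they are constant from some $k_1$ on. Then
$$\ker U_{k_1}=\bigcap_{i\ge l}\ker U_i\subseteq\mathbb R^q\times\{0\}.$$

The adjoint of $U_{k_1}$ is $Lh=(Jh,(\langle r_k,h\rangle)_{k>k_1})$, for $h\in L^\infty(B)$. Its range is the closed subspace $(\ker U_{k_1})^\perp$, which contains $\{0\}\times\ell^2$. By the open mapping theorem there is $M_0$ such that each $y$ in this range has a preimage of norm at most $M_0\|y\|$. Taking $y=(0,e_k)$ proves (a).

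Put $\zeta_j'=\chi_Br_jr_{j+1}$. The functions $r_jr_{j+1}$ are orthonormal and uniformly bounded, so $\zeta'_j\to0$ weakly and $J\zeta_j'\to0$. If $p$ is a dyadic step function, then $pr_jr_{j+1}$ is orthogonal to every $r_k$ for large $j$. For such $j$, Bessel's inequality gives
$$\sum_k\langle r_k,\zeta'_j\rangle^2\le\|\chi_B-p\|_2^2.$$
Since $p$ is arbitrary, $L\zeta_j'\to0$. Subtracting from $\zeta_j'$ a preimage of $L\zeta'_j$ of norm at most $M_0\|L\zeta_j'\|$ gives $\zeta_j$. □

## 3 Convexity of the image set: main results

We begin with a Lyapunov set in which no pair of elements admits an exchange.

**Theorem 3.1.** *There is a closed set $C\subseteq L^1(T,\mathbb R)$ of characteristic functions, containing $0$ and $1$, such that:*

(a) *two Borel probability measures on $C$ with the same barycenter are equal; in particular, $C$ is affinely independent;*

(b) *$C$ is a Lyapunov set; in particular, it contains characteristic functions of sets of every measure in $[0,1]$.*

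We force the Rademacher coefficients of each element of $C$, which are linear functionals, to record the values of a rich family of nonlinear functionals. This gives (a). The tolerance allowed in the record is strongly concave, which leaves room to prove (b).

*Proof.* **The construction.** Let $Q=\{\theta\in L^2(T):0\le\theta\le1\}$ and $V(\theta)=\int_T\theta(1-\theta)$. On $Q$ the function $V$ is $1$-Lipschitz and takes values in $[0,1/4]$. It vanishes exactly at the characteristic functions. Let $\Pi_k$ be the averaging operator over the dyadic intervals of length $2^{-k}$.

For each dyadic step function $p$ with rational values and each integer $i\ge0$, put
$$\Phi_{p,i}(\theta)=c_{p,i}\,\langle1,\theta\rangle\,(1-\langle1,\theta\rangle)\,\langle p,\theta\rangle^i .$$
Here $c_{p,i}>0$ is so small that $\Phi_{p,i}$ and its first two derivatives have norm at most $1$ on $Q$. List these functions as $(\Phi_k)_{k\ge1}$, each one occurring infinitely often. Define
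$$s_k(\theta)\doteq V(\Pi_k\theta)-\big|2^k\langle r_k,\theta\rangle-\Phi_k(\Pi_k\theta)\big|,\qquad C\doteq\{\chi_A:s_k(\chi_A)\ge0\ \ \forall\,k\ge1\}.$$

Each $s_k$ depends only on $\Pi_k\theta$ and is weakly continuous on $Q$. Hence $C$ is closed, and clearly $0,1\in C$. The Hessians of $V\pm\Phi_k$ are at most $-\mathrm{Id}$ on $Q$. Therefore, for $\theta,\theta'\in Q$ and $\tau\in[0,1]$,
$$s_k((1-\tau)\theta+\tau\theta')\ge(1-\tau)s_k(\theta)+\tau s_k(\theta')+\tfrac12\tau(1-\tau)\|\Pi_k(\theta-\theta')\|_2^2.\tag{3.1}$$
Also,
$$s_k(\theta)\ge0\ \Longrightarrow\ |2^k\langle r_k,\theta\rangle|\le5/4.\tag{3.2}$$

**Proof of (a).** For $z\in C$ we have $\Pi_kz\to z$ in $L^2$ and $V(z)=0$. Hence
$$2^k\langle r_k,z\rangle\to\Phi_{p,i}(z)$$
along the indices $k$ with $\Phi_k=\Phi_{p,i}$.

Let $\pi,\pi'$ be probability measures on $C$ with the same barycenter. By (3.2) and dominated convergence, they give the same integral to every $\Phi_{p,i}$. Put $W(z)=\langle1,z\rangle(1-\langle1,z\rangle)$. Each bounded variable $\langle p,z\rangle$ then has the same moments under $W\pi$ and $W\pi'$. So the Fourier transforms of these finite measures agree on a dense subset of $L^2$, and $W\pi=W\pi'$.

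Thus $\pi=\pi'$ on $C\setminus\{0,1\}$. Equality of the barycenters gives equal masses at $1$, and hence also at $0$.

**Proof of (b).** Fix data, distinct $u,v\in C_0$ and $\tau_0\in\,]0,1[$. Put $\theta_0=(1-\tau_0)u+\tau_0v$. Let $\varphi(t)=F_0(t,1)-F_0(t,0)$ on $E$, and $\varphi=0$ elsewhere. Then $\varphi$ is integrable, and
$$F(w)=F(u)+\int_T\varphi\,(w-u)$$
for every characteristic function $w$ that equals $u$ outside $E$. It suffices to find such a $w\in C$ with $\int\varphi w=\int\varphi\theta_0$.

By (3.1), $s_k(\theta_0)\ge0$ for all $k$, and there are $k_0$ and $\kappa>0$ such that $s_k(\theta_0)\ge\kappa$ for $k>k_0$. Let $J\theta$ consist of $\int\varphi\theta$ and the integrals of $\theta$ over the dyadic intervals of length $2^{-k_0}$. The set
$$Z\doteq\{\theta\in Q:\ \theta=u\text{ outside }E,\ \ J\theta=J\theta_0,\ \ s_k(\theta)\ge0\ \ \forall k\}$$
is closed and convex, and contains $\theta_0$. Let $\bar\theta$ be a point of continuity of $Z$. We show that $\bar\theta$ is a characteristic function, which completes the proof.

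Suppose it is not. For some $\gamma>0$ the set $B=\{2\gamma\le\bar\theta\le1-2\gamma\}\subseteq E$ has positive measure. Apply Lemma 2.3 to $B$ and $J$. We may assume $\|\zeta_j\|_\infty\le2$ for all $j$.

Fix $\tau\in\,]0,1/2[$ and put $\theta_\tau=(1-\tau)\bar\theta+\tau\theta_0\in Z$. Then $\gamma\le\theta_\tau\le1-\gamma$ on $B$, and $s_k(\theta_\tau)\ge\tau\kappa$ for $k>k_0$. First choose $N\ge\max\{k_0,k_1\}$ so that $\eta\doteq3M_02^{-N}$ satisfies
$$\eta\le\min\{\gamma/2,\tau\},\qquad(2+2^{k_1})\eta\le\tau\kappa/2.\tag{3.3}$$
Then, by weak continuity, choose $j\ge1/\tau$ so that
$$s_k\big(\theta_\tau+\tfrac\gamma4\zeta_j\big)\ge\tau\kappa/2\qquad(k_0<k\le N).\tag{3.4}$$

Let $\mathcal B$ be the compact convex subset of $\ell^1$ formed by the sequences $b=(b_k)_{k>N}$ with $|b_k|\le3\cdot2^{-k}$. For $b\in\mathcal B$ set
$$\theta(b)=\theta_\tau+\tfrac\gamma4\zeta_j+\sum_{k>N}b_kh_k .$$
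The last sum is bounded by $\eta$. Hence $\theta(b)\in Q$, $\ \theta(b)=u$ outside $E$, and $J\theta(b)=J\theta_0$. By (3.2), the continuous map
$$b\mapsto\big(2^{-k}\Phi_k(\Pi_k\theta(b))-\langle r_k,\theta_\tau\rangle\big)_{k>N}$$
sends $\mathcal B$ into itself. By Schauder's theorem it has a fixed point $b$. We check that $\theta^\tau\doteq\theta(b)$ belongs to $Z$.

- If $k\le k_0$, then $\Pi_k\theta^\tau=\Pi_k\theta_0$, so $s_k(\theta^\tau)=s_k(\theta_0)\ge0$.
- Let $k_0<k\le N$. Adding $\sum_{i>N}b_ih_i$ changes $V(\Pi_k\cdot)$ and $\Phi_k(\Pi_k\cdot)$ by at most $\eta$ each. It changes $2^k\langle r_k,\cdot\rangle$ by at most $2^{k_1}\eta$ if $k\le k_1$, and not at all if $k_1<k\le N$. So $s_k(\theta^\tau)\ge0$ by (3.3) and (3.4).
- If $k>N$, then $\langle r_k,\theta^\tau\rangle=\langle r_k,\theta_\tau\rangle+b_k=2^{-k}\Phi_k(\Pi_k\theta^\tau)$. So $s_k(\theta^\tau)=V(\Pi_k\theta^\tau)\ge0$.

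As $\tau\to0$, the points $\theta^\tau\in Z$ converge weakly to $\bar\theta$, whereas
$$\|\theta^\tau-\bar\theta\|_2\to\tfrac\gamma4|B|^{1/2}>0.$$
This contradicts the choice of $\bar\theta$. □

We turn to sufficient conditions on an arbitrary closed set. The difficulty is that the extreme points of its closed convex hull need not belong to it. The next lemma deals with this. It combines Dubins's dimension count [6] with the link between extreme points and points of continuity studied in [11].

**Lemma 3.2.** *Let $S\subseteq L^2(T,\mathbb R^k)$ be a nonempty norm-closed set of functions with values in the standard basis $\{e_1,\dots,e_k\}$. Let $D=\overline{\operatorname{co}}\,S$, let $G:D\to\mathbb R^d$ be affine and weakly continuous, and let $a\in\operatorname{ri}G(D)\setminus G(S)$. Then there are distinct $x^0,x^1\in S$ such that the segment $[x^0,x^1]$ is a face of $D$ and its midpoint is a point of continuity of $D$.*

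*Proof.* Let $x$ be a strongly exposed point of $D_a=D\cap G^{-1}(a)$.

We first show that $x$ is a point of continuity of $D$. Let $x_j\in D$ converge weakly to $x$, and put $\tau_j=|G(x_j)-a|^{1/2}+1/j$. The points
$$a-\frac{1-\tau_j}{\tau_j}\,(G(x_j)-a)$$
lie in $\operatorname{aff}G(D)$ and tend to $a$. For large $j$ they therefore equal $G(y_j)$ with $y_j\in D$. The points $(1-\tau_j)x_j+\tau_jy_j$ lie in $D_a$ and converge weakly to $x$, hence in norm. So $x_j\to x$ in norm.

Let $X$ be the linear space of all $h$ such that $x\pm\varepsilon h\in D$ for some $\varepsilon>0$. The smallest face of $D$ containing $x$ is $D'=D\cap(x+X)$. Since $x$ is extreme in $D_a$, the linear part of $G$ is injective on $X$. Thus $D'$ is compact and has dimension at most $d$.

Every $y\in D'$ is a point of continuity of $D$. Indeed, write $x=\tau y+(1-\tau)y'$ with $y'\in D$ and $0<\tau<1$. If $y_j\to y$ weakly in $D$, then $\tau y_j+(1-\tau)y'\to x$ weakly, hence in norm.

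The extreme points of $D'$ are extreme in $D$. By Milman's theorem they are weak limits of points of $S$. They are therefore norm limits, and belong to $S$. Finitely many of them span $\operatorname{aff}D'$, so all the functions in $D'$ are constant on the cells of one finite partition of $T$. Hence $S\cap D'$ is finite, and $D'$ is a polytope with vertices in $S$.

Since $a\notin G(S)$, this polytope is not a point. Any of its edges has the required properties. □

**Theorem 3.3.** *Let $C\subseteq L^1(T,\mathbb R^n)$ be closed.*

(a) *If $C$ has the exchange property, then it is a Lyapunov set.*

(b) *If $C$ has $(L_1)$, then $\operatorname{ri}\operatorname{co}F(C_0)\subseteq F(C_0)$ for all data with any finite number of constraints.*

*Proof.* Let $M=\operatorname{co}F(C_0)$. Suppose that $a\in M\setminus F(C_0)$, with $a\in\operatorname{ri}M$ in case (b). Let $M'$ be the face of $M$ with $a\in\operatorname{ri}M'$; in case (b), $M'=M$. We have
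$$M'=M\cap\operatorname{aff}M'=\operatorname{co}(M'\cap F(C_0)),$$
see [16, Section 18]. So there are $u_1,\dots,u_k\in C_0$ such that $\operatorname{co}\{F(u_1),\dots,F(u_k)\}$ is contained in $M'$ and is a neighborhood of $a$ in $\operatorname{aff}M'$. Put
$$K=\{z\in C:\ z(t)\in\{u_1(t),\dots,u_k(t)\}\text{ a.e.},\ F(z)\in\operatorname{aff}M'\}\subseteq C_0 .$$

For $z\in K$ let $x_z(t)=e_i$, where $i$ is the least index with $z(t)=u_i(t)$. Set
$$S=\{x_z:z\in K\},\qquad D=\overline{\operatorname{co}}\,S,\qquad G(x)=\int_T\sum_{i=1}^kx_i(t)F_0(t,u_i(t))\,dt.$$
Then $G(x_z)=F(z)$ and $a\in\operatorname{ri}G(D)$. The set $S$ is closed, by dominated convergence and the closedness of $C$. Lemma 3.2 gives $u\ne v$ in $K$ such that $[x_u,x_v]$ is a face of $D$ and its midpoint $\bar x$ is a point of continuity of $D$. The only points of $S$ on this segment are its ends.

(a) Let $w=w_A$ and $w'=w_{E\setminus A}$ be given by the exchange property. Then
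$$F(w)+F(w')=F(u)+F(v).$$
Since $F(u),F(v)$ lie in the face $M'$, so do $F(w),F(w')$. Thus $w,w'\in K$. Now $x_w+x_{w'}=x_u+x_v$ forces $x_w\in[x_u,x_v]$. So $w\in\{u,v\}$, contrary to $0<|A|<|E|$.

(b) Here every $w_A\in C$ belongs to $K$. Let
$$S_1=\{x_{w_A}:w_A\in C,\ |A|=|E|/2\}.$$
Given $y\in L^2(T,\mathbb R^k)$, apply $(L_1)$ to the data (2.1) with $\varphi(t)=y(t)\cdot(x_v(t)-x_u(t))$. We obtain $x\in S_1$ with $\langle y,x\rangle=\langle y,\bar x\rangle$. By the separation theorem, $\bar x\in\overline{\operatorname{co}}\,S_1$.

The set $\overline{\operatorname{co}}\,S_1$ lies in the hyperplane $\langle x-\bar x,x_v-x_u\rangle=0$, which meets the face $[x_u,x_v]$ only at $\bar x$. Hence $\bar x$ is extreme in $\overline{\operatorname{co}}\,S_1$. By Milman's theorem it is a weak limit of points of $S_1$, and therefore a norm limit. This gives $\bar x\in S$, a contradiction. □

## 4 Some consequences and comparison with earlier results

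Lemma 2.2 and Theorem 3.3 give the following extension of [8, Corollary 5.5]. The cone $P$ may have empty interior, so equality constraints are included.

**Corollary 4.1.** *Let $C$ be closed and have $(L_1)$. Then every problem (1.1) that satisfies (1.2) is feasible and has strong duality, whatever $m$ and $P$ are. This applies to the set of Theorem 3.1 and to every closed set with the exchange property.*

On closed affine subspaces all the properties of Definition 2.1 coincide. In particular, the convex sets of Section 5 cannot be replaced by affine ones.

**Corollary 4.2.** *For a closed affine subspace $C$ of $L^1$, the following are equivalent: $C$ has $(L_1)$; $C$ has the exchange property; $C$ is a Lyapunov set.*

*Proof.* Assume $(L_1)$ and let $u\neq v$ in $C$. By (2.1), some $w_A$ with $|A|=|E|/2$ lies in $C$. Then $w_{E\setminus A}=u+v-w_A\in C$. The remaining implications follow from Theorem 3.3(a) and the definition. □

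The next example shows that the exchange property must ask for both $w_A$ and $w_{E\setminus A}$.

**Example 4.3.** The set $C=\{\chi_{[0,s]}:0\le s\le1\}$ is closed, and for each pair $u\ne v$ it contains some $w_A$ with $0<|A|<|E|$. Take $f_0=(1-2t)\xi$, $\ g_0=\xi-\frac12$ and $P=\{0\}$. Then
$$F(\chi_{[0,s]})=(s-s^2,\ s-\tfrac12).$$
Condition (1.2) holds, but $\mu=1/4$ and $\nu=0$.

Closedness cannot be dropped from either part of Theorem 3.3.

**Example 4.4.** The characteristic functions of finite unions of dyadic intervals have the exchange property. They form a countable set, which is therefore not a Lyapunov set.

For part (b), put
$$c_j(z)\doteq\int_Tz(t)\cos(\pi jt)\,dt\qquad(j\ge1).\tag{4.1}$$
Let $c=(c_1,c_2,c_3)$, and consider the open set
$$C=\{z\in L^1(T):c(z)\ne0\text{ or }\|z\|_1>1\}.$$

This set has $(L_1)$. Indeed, let $u\neq v$ in $C_0$ and $0<\tau<1$. The three functions $(v-u)\cos(\pi jt)$ are linearly independent, while $F$ has two components. So some bounded $h$ satisfies
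$$\int_Th\,[F_0(t,v)-F_0(t,u)]\,dt=0,\qquad c(h(v-u))\ne0.$$
For a suitable small $\varepsilon$, the function $\theta=\tau+\varepsilon h$ takes values in $[0,1]$ and $c(u+\theta(v-u))\ne0$. The classical Lyapunov theorem then gives $A$ with $c(w_A)\neq0$ and $F(w_A)=(1-\tau)F(u)+\tau F(v)$.

However, for $f=\|\cdot\|_1$, $\ g=c$ and $P=\{0\}$, we have $g(C)=\mathbb R^3$, $\ \mu=1$ and $\nu=0$.

A single exchange can be easy to find in a set that is not decomposable.

**Example 4.5.** Let $C$ consist of the $z\in L^1(T)$ whose primitive $\int_0^tz$ lies between two given obstacles; compare [1]. This set is closed. For $u\ne v$ in $C$, put $y(t)=\int_0^t(v-u)$, choose $0<\delta<\max|y|$, and take $A=E\cap\{|y|<\delta\}$.

The primitive of $(v-u)\chi_A$ is the truncation of $y$ at $\pm\delta$, which is neither $0$ nor $y$. So $0<|A|<|E|$, and the primitives of $w_A$ and $w_{E\setminus A}$ lie between those of $u$ and $v$. Hence $C$ is a Lyapunov set.

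**Remark 4.6. (Connection with the theorems of Lyapunov and Olech)** If $u\ne v$ belong to a decomposable set, then $\{w_A:A\subseteq E\}$ is a closed subset of it with the exchange property. Thus Theorem 3.3(a) contains the convexity assertion of [8, Theorem 5.1].

The facial results of [2] and [18, Corollary 7] concern extreme points of a convex set and use information on all its faces of low dimension. Theorem 3.3(a) asks only for a condition on pairs of elements of $C$. Theorem 3.1 lies at the opposite extreme: every finite subset of that set spans a face of its convex hull.

The model for Theorem 3.1 is Poulsen's simplex with dense extreme points [15]. The use of a point of continuity to obtain a characteristic function is a form of the Baire category method going back to Cellina [5].

## 5 Zero duality gap and the number of constraints

By Corollary 4.1, on a closed set $(L_1)$ settles every problem that satisfies (1.2). We now show that without (1.2) the breakdown can occur after any prescribed number of constraints.

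A *Young measure* is a measurable family $\omega=(\omega_t)_{t\in T}$ of probability measures on $[-1,1]$. Its barycenter is $\bar\omega(t)=\int\xi\,d\omega_t$. We write
$$F(\omega)=(f(\omega),g(\omega))=\iint F_0\,d\omega_t\,dt.$$
This is well defined, since $\max_{|\xi|\le1}|g_0(t,\xi)|$ is integrable, as one sees by selecting a maximizer measurably. We recall two standard results.

**Theorem 5.1** (see [3]).

(a) *Every sequence of Young measures has a subsequence $(\omega^i)$ and a limit $\omega$ such that*
$$\liminf_i\iint H\,d\omega^i_t\,dt\ge\iint H\,d\omega_t\,dt$$
*for every jointly measurable $H$ that is lower semicontinuous in $\xi$ and bounded below by an integrable function of $t$.*

(b) *If $H_1,\dots,H_k$ are jointly measurable and integrable with respect to $\omega$, there is a measurable $z:T\to[-1,1]$ with $\int H_i(t,z(t))\,dt=\iint H_i\,d\omega_t\,dt$ for all $i$.*

Infinite values are harmless in (b): replace them by $0$ and add the characteristic function of the set where they occur to the list.

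Fix $m\ge1$ and put $d=m+1$. With $c_j$ as in (4.1), define successively
$$\rho_1=c_1,\qquad\rho_j=c_j+\sqrt{\rho_{j-1}}\quad(2\le j\le d),\qquad R=\sum_{j=1}^d\sqrt{\rho_j},$$
wherever the radicands are nonnegative. Let
$$C^{(m)}\doteq\{z\in L^1(T):\ |z|\le1,\ \ \rho_j(z)\ge0\ (j\le d),\ \ |c_j(z)|\le jR(z)\ (j>d)\}.$$
The nested roots play the same role as the chains of quadratic inequalities that produce a large singularity degree in semidefinite programming [17].

**Theorem 5.2.** *The set $C=C^{(m)}$ is closed and convex, and the following hold.*

(a) *$C$ has $(L_m)$, and every feasible problem on $C$ with at most $m$ constraints has zero duality gap.*

(b) *$C$ does not have $(L_{m+1})$. For some data with $m+1$ equality constraints, even $F(C_0)+(\mathbb R_+\times P)$ is not convex.*

(c) *The problem*
$$\min\Big\{\int_0^1(z(t)^2-t)^2\,dt:\ z\in C,\ \ c_j(z)\le0,\ j=1,\dots,m+1\Big\}$$
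*has $\mu=1/12$ and $\nu=0$.*

*Proof.* By induction, each $\rho_j$ is concave and weakly continuous on its domain, which is convex and weakly closed. The same holds for $R$. So $C$ is convex and weakly closed.

The set $C$ contains the constants in $[-1,1]$. Since the cosines are complete, for $z\in C$ we have
$$R(z)=0\iff c_1(z)=\dots=c_d(z)=0\iff z\text{ is constant}.\tag{5.1}$$

Fix data with any number of constraints, and a Young measure $\omega$ with $\bar\omega\in C$ and $f(\omega)<+\infty$. We need two claims.

*Claim 1. If $R(\bar\omega)>0$, then $F(\omega)\in F(C_0)$.*

Take $N\ge\max\{d,1/R(\bar\omega)\}$. Theorem 5.1(b) gives $z$ with $|z|\le1$, $\ F(z)=F(\omega)$ and $c_j(z)=c_j(\bar\omega)$ for $j\le N$. For $j>N$ we have $|c_j(z)|\le1\le jR(z)$. So $z\in C$.

Suppose next that $\bar\omega$ is a constant $\tau$, and put
$$\sigma(t)=\int(\xi-\tau)^2\,d\omega_t,\qquad\Gamma(t)=\int(\xi-\tau)F_0(t,\xi)\,d\omega_t .$$
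The function $\Gamma$ is integrable.

*Claim 2. Let $h\in L^\infty$ be such that the numbers $a_j=c_j(h\sigma)$, $j\le d$, are not all zero. Then, after replacing $h$ by $-h$ if necessary,*
$$F(\omega)+\varepsilon\int_Th\,\Gamma\in F(C_0)\quad\text{for all small }\varepsilon>0 .$$

Choose the sign so that the first nonzero number $a_i$ is positive. For small $\varepsilon$, the formula
$$\omega_t^\varepsilon=(1+\varepsilon h(t)(\xi-\tau))\,\omega_t$$
defines a Young measure. Its barycenter is $\tau+\varepsilon h\sigma$, and $F(\omega^\varepsilon)=F(\omega)+\varepsilon\int h\Gamma$.

At this barycenter, $\rho_j=0$ for $j<i$ and $\rho_i=\varepsilon a_i$. For small $\varepsilon$, induction gives
$$\rho_j\ge\varepsilon a_j+\sqrt{\varepsilon a_i}\ge\varepsilon a_i\qquad(i<j\le d).$$
Moreover $R\ge\sqrt{\varepsilon a_i}\ge\varepsilon\|h\sigma\|_\infty\ge|c_j|$ for all $j$. Hence Claim 1 applies to $\omega^\varepsilon$.

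(a) We first prove $(L_m)$, so that $F$ has $d$ components. Let $u\ne v$ in $C_0$, let $0<s<1$, and put $\omega_t=(1-s)\delta_{u(t)}+s\delta_{v(t)}$. We must show that $F(\omega)\in F(C_0)$.

By Claim 1 we may assume $R(\bar\omega)=0$. Concavity and (5.1) then show that $u$ and $v$ are constants. So $\sigma$ is a positive constant, and
$$\Gamma(t)=s(1-s)(v-u)\,[F_0(t,v)-F_0(t,u)].$$
If some $h$ with $\int h\Gamma=0$ has $(c_1(h),\dots,c_d(h))\ne0$, Claim 2 applies. Otherwise the kernel of $h\mapsto\int h\Gamma$, of codimension at most $d$, lies in the kernel of $(c_1,\dots,c_d)$, of codimension $d$. The two kernels then coincide, and so contain $h=1$. This gives $F(u)=F(v)=F(\omega)$.

Now consider a feasible problem with at most $m$ constraints. Its value $\mu$ is finite, because $f$ is bounded below on $C$. The set
$$\mathcal E=\{(r,y):\ r\ge f(\omega),\ y\in g(\omega)+P\text{ for some }\omega\text{ with }\bar\omega\in C\}$$
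is convex and contains $F(C_0)+(\mathbb R_+\times P)$. It is closed by Theorem 5.1(a), applied to $f_0$, to the components of $\pm g_0$, and to integrands linear in $\xi$.

We claim that $(r,0)\in\mathcal E$ implies $r\ge\mu$. Take a corresponding $\omega$. There are three cases.

- If $R(\bar\omega)>0$, use Claim 1.
- If $\bar\omega$ is constant and $\sigma=0$ a.e., then $F(\omega)=F(\bar\omega)$.
- If $\bar\omega$ is constant and $\sigma\ne0$, the $d$ functions $\sigma(t)\cos(\pi jt)$ are linearly independent, since a nonzero trigonometric polynomial has finitely many zeros in $T$. As $g$ has fewer than $d$ components, some $h$ as in Claim 2 annihilates the $g$-components of $\Gamma$. Claim 2 then gives feasible points whose costs tend to $f(\omega)\le r$.

Consequently, for $r<\mu$, the point $(r,0)$ can be strictly separated from $\mathcal E$. There is $(\gamma,\lambda)$ with
$$\gamma r'+\langle\lambda,y\rangle>\gamma r\qquad\forall\,(r',y)\in\mathcal E.$$
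Taking $(r',y)=(\mu+1,0)$ shows that $\gamma>0$. Also $\lambda\in P^*$, because $\mathcal E+(\{0\}\times P)\subseteq\mathcal E$. Hence $\nu\ge r$, and so $\nu=\mu$.

(b) Let $f_0(t,\xi)=\xi\cos(\pi dt)$ for $\xi=\pm1$, and $f_0=+\infty$ otherwise. Let
$$g(z)=\Big(c_1(z),\dots,c_{d-1}(z),\int_Tz\Big),\qquad P=\{0\}.$$
Then $\pm1\in C_0$ and $F(1)+F(-1)=0$.

Suppose that $z\in C_0$ satisfies $f(z)\le0$ and $g(z)=0$. Then $0\le\rho_d(z)=c_d(z)=f(z)\le0$, so $z$ is constant by (5.1). This is impossible, since $|z|=1$ and $\int z=0$. Thus $0\notin F(C_0)+(\mathbb R_+\times P)$.

(c) The constraints and the inequalities $\rho_j\ge0$ give successively $c_1=\dots=c_d=0$. The feasible points are therefore the constants, and
$$\mu=\min_{|\tau|\le1}\int_0^1(\tau^2-t)^2\,dt=\frac1{12}.$$
For $\omega_t=\frac12(\delta_{\sqrt t}+\delta_{-\sqrt t})$ we have $\bar\omega=0$, $\ F(\omega)=0$ and $\sigma(t)=t$. Claim 2 with $h=\cos(\pi t)$ shows that $0\in\overline{F(C_0)}$, whence $\nu\le0$. The multiplier $\lambda=0$ gives $\nu\ge0$. □

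By Corollary 4.1, every problem on $C^{(m)}$ that satisfies (1.2) still has strong duality, with any finite number of constraints.
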